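# On the Price of Dependence in the Troll-Trust Model for Edge Sign Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the troll-trust model, each node of a directed social network has two latent parameters, governing the signs it gives and the signs it receives. The pair is drawn from an arbitrary joint prior. We ask whether dependence between these two parameters affects how much of the network must be read to predict a sign optimally. We show that it does. There are priors, arbitrarily close to a product, and sparse graphs on which every near-optimal predictor must read a constant fraction of all labels for a single prediction. Under the sparse LPN assumption, no efficient predictor is near-optimal on these instances. We then show that, if the two parameters are independent, a constant number of labels per prediction attains the Bayes risk to any fixed accuracy, uniformly over all graphs and marginals.

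## 1 Introduction

Users of many online communities mark one another as friends or foes, and predicting the unobserved marks is a basic learning task on such networks. Local methods look at a few edges around the one being predicted, while global methods propagate information through the whole graph. Le Falher, Cesa-Bianchi, Gentile and Vitale [10] found experimentally that the latter are usually more accurate and much slower. They also proposed a generative model in which edge $(i,j)$ is positive with probability $(p_i+q_j)/2$, and proved that local counts predict well at nodes of logarithmic degree. Their datasets, however, have only a few training edges per node. In that regime the latent parameters remain uncertain, and the best predictor depends in principle on every label.

The model allows any joint prior for $(p_i,q_i)$. In deriving their main algorithm, the authors of [10] take the two coordinates to be independent, as a simplification. This looks harmless. Different nodes are independent in any case, and the mean of a label is a sum of two node effects with no interaction term.

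We show that this assumption separates two extremes. With dependence, the additive model can hide a system of parity equations, and near-optimal prediction requires $\Omega(|E|)$ labels per test edge. It is also computationally intractable under a standard assumption. With independence, $O(1)$ labels per test edge suffice on every graph, including expanders and graphs with hubs.

### 1.1 Related work

Local and global features for sign prediction are studied in [11, 19], among many others. Error rates for estimation from pairwise comparisons on general graphs are also known (e.g., [20]). Such rates do not determine the optimal risk when a node has only a few observations.

The closest work we know is by El Alaoui and Montanari [5]. They prove that local algorithms attain the Bayes risk on asymptotically amenable graphs when a small fraction of the latent variables is revealed. They also exhibit a gap for $\mathbb Z_q$-synchronization on random regular graphs. For locally tree-like graphs, optimality of belief propagation is known in binary block models [13, 21].

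Our upper bound concerns a more special channel than [5], but needs no assumption on the graph and no side information. In the synchronization gap of [5], an observation is informative only about its two endpoints jointly. Our lower bound holds for a purely additive channel, with i.i.d. nodes.

## 2 Notation and Preliminaries

Let $G=(V,E)$ be a directed graph with labels $y_{i,j}\in\{-1,+1\}$. Each edge enters the training set $E_0$ independently with probability $\alpha\in(0,\frac12]$. (In [10] the size of $E_0$ is fixed instead.) The other edges are test edges.

A predictor knows $G$, $E_0$ and the prior. It *reads $T$ labels* if each of its predictions is made after at most $T$ queries to training labels. Queries may be adaptive, randomized, and located anywhere in the graph.

The *split graph* has two copies $i_{\rm out},i_{\rm in}$ of each node, and joins $i_{\rm out}$ to $j_{\rm in}$ for each $(i,j)\in E$. It is the graph $G'$ of [10] without the subdividing nodes.

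For $s\in\{0,1\}^n$, an *$\eta$-noisy $k$-XOR sample* is a uniform tuple of distinct indices $j_1,\dots,j_k$, together with the bit $s_{j_1}\oplus\dots\oplus s_{j_k}$ flipped with probability $\eta$. Our computational bound uses the following search form of sparse LPN.

**Assumption $\mathrm X_k$.** For no constant $\eta\in(0,\frac12)$ does a polynomial-size circuit family recover a uniform $s$ from $n^3$ independent samples, with probability at least $\frac13$, for infinitely many $n$.

The known polynomial-time algorithms need about $n^{k/2}$ samples, and this is conjectured to be necessary (see [2, 6, 17]). We need the assumption for just one $k\ge7$.

## 3 Generative Model for Edge Labels

As in [10], the pairs $(p_i,q_i)$ are drawn i.i.d. from a prior $\mu$ on $[0,1]^2$. Given these pairs, the labels are independent, with
$$\mathbb P(y_{i,j}=1)=\tfrac{p_i+q_j}{2}.$$
The *Bayes predictor* outputs the sign of $\mathbb E[p_i+q_j-1\mid\text{all training labels}]$. Unlike the benchmark $y^*$ of [10], it does not know the latent parameters.

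If a predictor $A$ makes $M_A$ test mistakes and the Bayes predictor makes $M^*$, the *excess risk* of $A$ is
$$\Delta(A)=\frac{\mathbb E M_A-\mathbb E M^*}{(1-\alpha)|E|}.$$

## 4 Lower Bounds for Dependent Priors

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,\frac12]$ and $k\ge7$. There exist $c>0$, a prior $\mu$ whose density is within a factor $1\pm\varepsilon$ of the product of its marginals, and efficiently samplable random graphs $G_n$ with $\Theta(n)$ nodes and edges, with the following properties.*

*(a) For all large $n$, every predictor that reads $cn$ labels has $\Delta\ge c$.*

*(b) Under Assumption $\mathrm X_k$, every polynomial-size circuit family has $\Delta\ge c$ for all large $n$, even when given all training labels.*

Here $\Delta$ is averaged over $G_n$. Part (a) is unconditional, and by averaging it also holds for a deterministic sequence of graphs. All proofs are in the appendices.

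The construction rests on a symmetry of the model. In a complete bipartite block, raising $p$ at all sources and lowering $q$ at all sinks by the same amount changes no edge probability. With $N$ nodes per side, the prior fixes this offset only to precision about $N^{-1/2}$. Each block thus carries a hidden number.

A node pointing into one block, and pointed to by another, links their two offsets through the dependence between its $p$ and its $q$. We let $\mu$ oscillate at $k$ frequencies whose $p$-components sum to zero. The degrees of a node select which frequency it detects. A block attached to $k$ others then reveals the sum of $k$ phases, and almost nothing else about them. This is a parity check.

## 5 An Algorithm for Independent Priors

**Theorem 2.** *For every $\varepsilon>0$ there is an integer $T$ with the following property. For every directed graph, every $\alpha\in(0,\frac12]$, and every prior under which $p$ and $q$ are independent, some predictor reads $T$ labels and has $\Delta\le\varepsilon$. Given the first $T$ moments of the two marginals, it predicts all test edges with $O_\varepsilon(|V|+|E|)$ arithmetic operations.*

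In particular, the instances of Theorem 1 become easy once $\mu$ is replaced by the product of its marginals. The algorithm works on the split graph as follows.

1. Add a little independent noise to the labels, and discard a small fraction of the training edges.
2. Estimate each parameter of large degree by its debiased trollness or untrustworthiness, computed from boundedly many labels. Estimate each parameter of tiny variance by its prior mean.
3. Freeze these estimates. Estimate every other parameter by its posterior mean in a ball of constant radius among the unfrozen vertices.
4. Predict the sign of $\widehat p_i+\widehat q_j-1$.

In the variables $p_i$ and $1-q_j$, all posterior covariances are nonnegative. Their expected sum is therefore bounded by a prior variance. We turn this bound into locality by raising the signal strength in small steps. A few nodes, stripped of all edges but one, supply the side information that controls each step.

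**Further related work.** Hiding information in a periodic density is the idea behind continuous LWE [4], and synchronization with several frequencies is studied in [16]. The closure argument in Appendix A.4 is familiar from proof complexity [3]. Appendix B compares derivatives in two parameters in the manner of Aizenman and Grimmett [1].

## 6 Conclusions and Open Problems

In the troll-trust model, global methods can keep a fixed advantage over all constant-query methods only if trollness and trustworthiness are dependent. Arbitrarily weak dependence can give them such an advantage.

Both theorems are structural. The prior in Theorem 1 oscillates rapidly, $c$ is tiny, and our $T$ is enormous. It remains open whether $T$ can be polynomial in $1/\varepsilon$, and whether simple forms of dependence, such as $p=q$, already destroy locality.

## A Proofs from Section 4

Put $u_i=p_i-\frac12$ and $v_i=q_i-\frac12$, so that $y_{i,j}$ has conditional mean $u_i+v_j$. The *data* of a set of edges consist of its training pattern (which edges lie in $E_0$) and its training labels.

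### A.1 The construction

Let $\kappa=\varepsilon/(k+1)$. The other constants are fixed in this order: $L$ large, $d$ large, $\delta$ small, $K$ large and even, $\Omega$ large, $N$ large. None depends on $n$.

We write $o_N(1)$ for a term that vanishes as $N\to\infty$, and $o(1)$ for one that vanishes when first $N\to\infty$ and then $\Omega\to\infty$. For random terms, convergence is in $L^1$. These estimates are uniform in $n$.

**Frequencies.** Let $a_0=0$, let $a_t=K^t$ for $1\le t<k$, and let $a_k=-\sum_{t<k}a_t$. If $\mathbf c\in\{0,1\}^k$ has even weight, then $\theta_{\mathbf c}=\pi\sum_{1\le t<k}c_tK^{-t}\in[0,\pi]$ satisfies
$$|e^{\mathrm i a_t\theta_{\mathbf c}}-(-1)^{c_t}|\le 2\pi k/K\qquad(1\le t\le k).\tag{1}$$
For $t<k$ this holds because $K$ is even, and for $t=k$ it follows by summation.

Choose odd integers $1=b_k<\dots<b_1$, successively large, and put $b_0=3b_1$, so that the slopes $(b_s^2-b_{s+1}^2)/(a_{s+1}^2-a_s^2)$ strictly decrease in $s$. The choice of $b_0$ is admissible since $a_2^2-a_1^2\ge a_1^2$. The points $(a_s^2,b_s^2)$ are then the vertices of a decreasing convex polygonal line. Hence, for each $t\ge1$, there are $\nu_t,\nu_t'\in(0,1]$ such that
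$$s\mapsto a_s^2/\nu_t+b_s^2/\nu'_t\quad\text{has its unique minimum on }\{0,\dots,k\}\text{ at }s=t.\tag{2}$$

**Prior.** Let $w=\Omega^{-2/3}$ and $\rho(u)=w^{-1}\cos^2(\pi u/2w)$ on $[-w,w]$. Let $\omega$ be the multiple of $2\pi/w$ nearest to $\Omega\sqrt{\alpha N}$. The density of $(u,v)$ is
$$\mu=\rho(u)\rho(v)\Big(1+\kappa\sum_{s=0}^k\operatorname{Re}f_s\Big),\qquad f_0=\frac uw\,e^{\mathrm i\omega b_0v},\qquad f_s=e^{\mathrm i\omega(a_su+b_sv)}\quad(s\ge1).$$
The function $\rho$ is even, and its Fourier transform vanishes at all nonzero multiples of $\omega$. So both marginals equal $\rho$.

Define $g(u)=1-\mathbb E_{v\sim\rho}(u+v)^2$. For $t\ge1$, let
$$A_t(u,v)=\exp\Big(-\frac{\Omega^2}2\Big(\frac{a_t^2g(u)}{\nu_t}+\frac{b_t^2g(v)}{\nu_t'}\Big)\Big),\qquad S_t=\mathbb E_{\rho\otimes\rho}A_t^2,\qquad M_t=\lceil 1/S_t\rceil .$$
These quantities do not depend on $N$, and $M_tS_t=1+o(1)$. Also put $S_0=\mathbb E_\rho e^{-\Omega^2b_0^2g(v)/2}$ and $c_0=\kappa\,\mathbb E_\rho u^2/w$. By the Riemann–Lebesgue lemma, uniformly in $v$,
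$$\mathbb E_\mu[u\mid v]=c_0\cos(\omega b_0v)+o_N(1).\tag{3}$$

**Graph.** Take $k$ classes of $n$ *variables* each. Take $dn$ independent *equations*, each a uniform tuple $(z_1,\dots,z_k)$ with $z_t$ in class $t$.

- Every variable and every equation has a *core*, with $N$ sources, $N$ sinks, and all edges from sources to sinks. The *exposed* side consists of the sources in a variable core, and of the sinks in an equation core.
- For every equation and every $t$ there is a *bundle* of $M_t$ new nodes, called *readers*. Each has edges to $\lfloor\nu_tN\rfloor$ sinks of the equation's core, and edges from $\lfloor\nu_t'N\rfloor$ sources of the core of $z_t$.
- The first $\lceil\delta n\rceil$ variables of class 1 are *output variables*. Each has one further reader, with edges from all sources of its core and a single *output edge* to a fresh node.

Only the $u$ of a source and the $v$ of a sink matter, and these are i.i.d. from $\rho$. We identify a core with these $2N$ numbers and the data of its internal edges.

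### A.2 The Bayes predictor has an advantage

The *advantage* of a prediction $\widehat y$ of a test label $y$ is $\mathbb E[y\widehat y]$.

**Lemma 1.** *For large $n$, the Bayes predictor has average advantage at least $c_0S_0/3$ on test output edges. The required $L$ and $d$ depend only on $k$ and $\kappa$.*

*Proof.* It suffices to exhibit some predictor with this advantage.

For an exposed node $j$, let $\bar y_j$ be the mean training label on its core edges. For a reader $r$, let $\widehat u_r$ be the mean of $y_{r,j}-\bar y_j$ over its training edges to an equation core. Let $\widehat v_r$ be the mean of $y_{j,r}-\bar y_j$ over its incoming training edges. Empty means are zero. Let $\bar u$ and $\bar v$ be the mean parameters on the unexposed sides of its equation core and its variable core.

Then $\widehat u_r-u_r+\bar u$ is the mean of $y_{r,j}-u_r-v_j$ minus the mean of $\bar y_j-\bar u-v_j$. Given the parameters, the terms of the second mean are independent, with variance $O(1/N)$ and exponentially small bias. That mean is thus $O(1/N)$ in $L^2$, which is negligible after multiplication by $\omega$.

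The central limit theorem applies to the first mean, and the same reasoning applies to $\widehat v_r$. So, for a reader in a bundle of class $t$, given the cores and $(u_r,v_r)$, the variables
$$\omega(\widehat u_r-u_r+\bar u),\qquad \omega(\widehat v_r-v_r+\bar v)$$
are asymptotically independent centered Gaussians. Their variances are $\Omega^2g(u_r)/\nu_t$ and $\Omega^2g(v_r)/\nu'_t$. The conditional laws converge in probability.

Set $T_r=A_t(\widehat u_r,\widehat v_r)\,e^{-\mathrm i\omega(a_t\widehat u_r+b_t\widehat v_r)}$, which is bounded uniformly in $N$. We have $(\widehat u_r-u_r,\widehat v_r-v_r)\to0$ in probability. Integrating first the Gaussians and then $\mu$, the Riemann–Lebesgue lemma gives
$$\mathbb E[T_r\mid\text{cores}]=\tfrac\kappa2S_t\,e^{\mathrm i\omega(a_t\bar u+b_t\bar v)}+o_N(1),\qquad \mathbb E[|T_r|^2\mid\text{cores}]=S_t+o_N(1).$$

For an equation, let $W=\prod_{t=1}^k\sum_{r\in\text{bundle }t}T_r$. For a variable $z$ of class $t$, let $\zeta_z=e^{\mathrm i\omega b_t\bar v_z}$. Readers are independent given the cores, and $\sum_ta_t=0$. Hence, with $\lambda=(\kappa/2)^k$,
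$$\mathbb E[W\mid\text{cores},z_1,\dots,z_k]=\lambda\prod_t\zeta_{z_t}+o(1),\qquad \mathbb E|W|^2\le2^k.$$

Let $\sigma$ range over the assignments of $L$-th roots of unity to the variables. Let $F(\sigma)$ be the average of $\operatorname{Re}(W\prod_t\bar\sigma_{z_t})$ over the equations. Let $m_t(\sigma)$ be the average of $\zeta_z\bar\sigma_z$ over class $t$.

By symmetrization and Massart's lemma [12], $J$ functions dominated by $|W|$ have expected uniform deviation at most $2\sqrt{2\,\mathbb E|W|^2\ln(2J)/m}$ on $m$ i.i.d. samples. The equations are i.i.d. given the variable cores, so
$$\mathbb E\max_\sigma\Big|F(\sigma)-\lambda\operatorname{Re}\prod_tm_t(\sigma)\Big|\le2\sqrt{2^{k+1}k\ln(2L)/d}+o(1).$$
Rounding $\zeta$ gives a $\sigma$ with $\operatorname{Re}\prod_tm_t(\sigma)\ge1-k\pi/L$. Thus, for large $L$ and then large $d$, a uniformly chosen maximizer $\widehat\sigma$ of $F$ satisfies $\mathbb E|m_1(\widehat\sigma)|\ge0.999$.

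Let $\tau_0$ be the phase of $m_1(\widehat\sigma)$. The variables of class 1 are exchangeable, so $\mathbb E|\zeta_z-\tau_0\widehat\sigma_z|^2\le0.002$ for each of them. The root of unity $\tau_*$ nearest to $\tau_0^3$ therefore satisfies $\mathbb E\operatorname{Re}(\tau_*\widehat\sigma_z^3\bar\zeta_z^3)\ge0.9$.

For each $L$-th root of unity $\tau$, consider the rule that predicts the output edge of $z$, with reader $r$, by a random sign of mean $\operatorname{Re}(\tau\widehat\sigma_z^3e^{\mathrm i\omega b_0\widehat v_r})$. Condition on all cores and equations. By (3), the Gaussian limit above, and $b_0=3b_1$, this rule has advantage
$$\tfrac12c_0S_0\operatorname{Re}(\tau\widehat\sigma_z^3\bar\zeta_z^3)+o_N(1).$$

The outputs are conditionally independent, and none of the $L$ rules uses an output edge. Select the rule that does best on the output edges in $E_0$. By Hoeffding's inequality, its average test advantage is within $O(n^{-1/2})$ of that of the best rule. This is at least $0.45\,c_0S_0-o_N(1)-O(n^{-1/2})$. ∎

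### A.3 An equation reveals little beyond a parity

To *shift* a core by $\theta$, subtract $\theta/\omega$ from its exposed parameters, add $\theta/\omega$ to the others, and keep its data. This preserves all internal edge probabilities.

We have $\|(\sqrt\rho)'\|_2=\pi/2w$, and squared Hellinger distance is subadditive over products. So a shift by $|\theta|\le\pi$ changes the law of a core, in total variation, by at most
$$\sqrt{2N}\cdot\frac\pi\omega\cdot\frac\pi{2w}=O(\Omega^{-1/3}).\tag{4}$$

Fix variable cores $\xi_1,\dots,\xi_k$. For $\mathbf c\in\{0,1\}^k$, let $P_{\mathbf c}$ be the law of the data of an equation (its core and its bundles) when each $\xi_t$ is shifted by $\pi c_t$.

**Lemma 2.** *For each class there is a set of* good *cores, of probability $1-o(1)$, with the following property. If $\xi_1,\dots,\xi_k$ are good, there are probability laws $P^0,P^1$ such that*
$$P_{\mathbf c}\ge(1-\delta)P^{\,c_1\oplus\dots\oplus c_k}\quad\text{for all }\mathbf c.$$
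*The two laws give the same distribution to the training pattern. All their point masses are at least a constant $\pi_0>0$ that does not depend on the cores.*

*Proof.* **One reader.** Consider a reader in a bundle of class $t$, and fix its two cores. Let $Q$ be the law its data would have under the prior $\rho\otimes\rho$, and put $Z_s=\mathbb E_{\rho\otimes\rho}[f_s\mid\text{data}]$.

Shift the equation core by $\theta$ and the variable core by $\theta'$. Substituting $u+\theta/\omega$ for $u$ and $v+\theta'/\omega$ for $v$ shows that the true law of the reader's data is within $o_N(1)$, in total variation and uniformly over the cores, of
$$\Big(1+\kappa\sum_s\operatorname{Re}\big(e^{\mathrm i\phi_s}Z_s\big)\Big)Q,\qquad \phi_s=a_s\theta+b_s\theta'.\tag{5}$$
The density in (5) is at least $\frac12$. By Cauchy–Schwarz, two such laws, with phases $\phi$ and $\phi'$, have $\chi^2$-divergence at most
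$$\sum_s|e^{\mathrm i\phi_s}-e^{\mathrm i\phi'_s}|^2\;\mathbb E_Q|Z_s|^2.\tag{6}$$

**Only frequency $t$ is visible.** We use the Bernstein–von Mises theorem [18, Theorem 10.1]. Consider $m$ i.i.d. observations from a one-parameter model that is differentiable in quadratic mean, has Fisher information $I>0$, and admits uniformly consistent tests. If the prior density is continuous and positive at the true parameter, then the total variation distance from the posterior to a Gaussian of variance $1/(mI)$ tends to zero in probability.

Apply this to $u$. An observation is the parameter $v_j$ of a neighboring sink, together with the label or its absence. Sample means provide the tests. The information is $\alpha/h(u)$, where
$$\frac1{h(u)}=\mathbb E_{v\sim\rho}\frac1{1-(u+v)^2},\qquad\text{so that}\quad h=g+O(w^4).$$
The same applies to $v$, and under $\rho\otimes\rho$ the posterior factorizes. Taking Fourier transforms of the two Gaussians gives
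$$\mathbb E_Q|Z_s|^2\le\mathbb E_{\rho\otimes\rho}\exp\Big(-\Omega^2\Big(\frac{a_s^2h(u)}{\nu_t}+\frac{b_s^2h(v)}{\nu'_t}\Big)\Big)+o_N(1).\tag{7}$$
Since $\Omega^2w^4\to0$, the main term is $(1+o(1))S_t$ for $s=t$. For $s\ne t$ it is $o(1)S_t$, by (2) and because $g,h\to1$ uniformly.

Call a variable core of class $t$ good if, on average over the equation core,
$$M_t\,\mathbb E_Q|Z_t|^2\le2\qquad\text{and}\qquad M_t\,\mathbb E_Q|Z_s|^2\le K^{-2}\quad(s\ne t).$$
By (7), good cores have probability $1-o(1)$.

**Equal parities.** Let $\mathbf c,\mathbf c'$ have the same parity. In the experiment defining $P_{\mathbf c'}$, shift the equation core by $\theta_{\mathbf c\oplus\mathbf c'}$. By (4), this changes $P_{\mathbf c'}$ by $o(1)$.

Couple the two experiments through the same unshifted equation core, so that their core data agree. In bundle $t$, the two values of $e^{\mathrm i\phi_t}$ differ by at most $2\pi k/K$, by (1) and because $b_t$ is odd. Combining (5), (6) and Pinsker's inequality yields
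$$\|P_{\mathbf c}-P_{\mathbf c'}\|_{\rm TV}\le O_k(1/K)+o(1).$$

For each parity, take the pointwise minimum of the corresponding laws $P_{\mathbf c}$. For each training pattern, scale down whichever of the two minima gives it more mass, so that the two masses agree. All $P_{\mathbf c}$ have the same pattern distribution, so the total mass lost is $O_k(1/K)+o(1)\le\delta$. Normalizing gives $P^0$ and $P^1$.

Finally, each label takes either value with conditional probability at least $\frac14$. Every outcome thus has $P_{\mathbf c}$-probability at least some constant $\pi_1>0$, and we may take $\pi_0=\pi_1^2$. ∎

### A.4 Proof of Theorem 1

Fix an output variable $z$, and condition on its output edge being a test edge, with label $y$. We show that the predictors in (a) and (b) have advantage at most $c_0S_0/6$ on it, for large $n$ and uniformly in $z$. Output edges are a constant fraction of all edges, and the Bayes predictor is optimal on every edge. The theorem then follows from Lemma 1.

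**Hidden bits.** Give each variable an independent uniform bit $x$. Let its *reference core* be its true core shifted by $-\pi x$. By (4) and Lemma 2, the laws of the reference core given $x=0$ and given $x=1$ have a common part of mass $1-\delta$ supported on good cores. The model can therefore be generated as follows.

Mark each variable independently with probability $\delta$. An unmarked variable has a good reference core that is independent of its bit. Mark every equation containing a marked variable, and mark each other equation independently with probability $\delta$. An unmarked equation draws its data from $P^b$, where $b$ is the parity of its bits. Marked objects are drawn from their remaining conditional laws.

**Expansion.** For some $\gamma=\gamma(k,d)>0$, with probability tending to one,
$$\text{any }t\le\gamma n\text{ equations contain at least }(k-\tfrac32)t\text{ distinct variables.}\tag{8}$$
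Indeed, $t$ given equations have more than $3t/2$ repeated entries with probability at most $2^{kt}(t/n)^{3t/2}$. The union bound is $\sum_{t\le\gamma n}(ed2^k\sqrt{t/n})^t$, which tends to zero for small $\gamma$.

**Closure.** Let $R_0$ consist of the marked variables, the variables of marked equations, and the output variables other than $z$. Whenever an equation has at least two of its variables in the current set, add its remaining variables. Let $R$ be the final set.

The first $t$ equations used contain at most $|R_0|+(k-2)t$ variables. So if (8) holds and $2|R_0|+1\le\gamma n$, the process stops within $2|R_0|$ steps, and $|R|\le2k|R_0|$.

Now $\mathbb E|R_0|=O_{k,d}(\delta n)$, and $z$ is exchangeable with the non-output variables of class 1. For small $\delta$ and large $n$, Markov's inequality gives
$$\mathbb P(\mathcal B)\le\tfrac1{20},\qquad\mathcal B=\{z\in R\ \text{ or }\ |R|>n/2\}.$$
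Call an equation *open* if it is not contained in $R$. An open equation is unmarked and has at most one entry in $R$.

**The target.** Let $O$ be the data on the edges entering the output reader of $z$. Let $Q$ be the law of $O$ computed from the reference core of $z$ with $v\sim\rho$, and put $Z=\mathbb E_Q[e^{\mathrm i\omega b_0v}\mid O]$. Since $b_0$ is odd, (3) and the substitution used for (5) give
$$\mathbb E[y\widehat y]=c_0\,\mathbb E\big[(-1)^{x_z}\operatorname{Re}(Z)\,\widehat y\big]+o_N(1).$$
On the right, and from now on, $O$ is drawn from $Q$ and is otherwise independent of everything.

As in (7), $\mathbb E_Q|Z|\le2S_0+o_N(1)$. Here we also use that a shift of the core changes $\mathbb E_Q|Z|$ by $o_N(1)$, by the same substitution.

Let $\mathcal D$ consist of:

- all reference cores and marks, the set $R$, and the bits in $R$;
- the positions and values of all equation entries that lie in $R$;
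- the data of the non-open equations and of the other outputs, and $O$.

Given $\mathcal D$, the bits outside $R$ are independent and uniform. The remaining equation entries are independent and uniform in their classes minus $R$, because replacing one by another such variable changes neither $R$ nor the probability of the marks. Writing $\beta(\mathcal D)=|\mathbb E[(-1)^{x_z}\widehat y\mid\mathcal D]|$, we obtain
$$\mathbb E[y\widehat y]\le\tfrac1{10}c_0S_0+o_N(1)+c_0\,\mathbb E\big[\beta(\mathcal D)\mathbf 1_{\mathcal B^c}\big].$$
It remains to show that the last expectation tends to zero as $n\to\infty$.

**Part (a).** Condition on $\mathcal D$ with $z\notin R$, on equation entries satisfying (8), and on all training patterns. By Lemma 2, the bits outside $R$ are still uniform.

Take $t$ open equations, with $1\le t\le\gamma n$. Suppose at most one variable outside $R$ occurred in them an odd number of times. They would then contain at most $((k+1)t+1)/2<(k-\frac32)t$ variables, contradicting (8). Hence $x_z$ and the parities of any $\gamma n$ open equations are independent and uniform.

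Each query involves at most one open equation. Every transcript of at most $\gamma n$ adaptive queries thus has the same probability under $x_z=0$ and under $x_z=1$. So the last expectation is at most the probability that (8) fails.

**Part (b).** Suppose the expectation exceeds some $\beta>0$ for infinitely many $n$. For each such $n$, fix a value of $\mathcal D$ outside $\mathcal B$ with $\beta(\mathcal D)\ge\beta$.

Let $\eta=\pi_0/2$. Then $\widetilde P^b=((1-\eta)P^b-\eta P^{1-b})/(1-2\eta)$ is a probability law. If $b'$ is an $\eta$-noisy copy of $b$, a draw from $\widetilde P^{b'}$ has law $P^b$. Hard-wire the finite part of $\mathcal D$. Also hard-wire the tables $\widetilde P^0,\widetilde P^1$ for each of the at most $n^k$ possible tuples, to $O(\log n)$ bits.

We recover a secret $s\in\{0,1\}^{kn+1}$ from noisy samples. Guess its last bit. To find another bit $s_j$, inject the variables outside $R$ into the first $kn$ coordinates, sending $z$ to $j$. Define their bits as the corresponding bits of $s$ plus a fresh uniform mask.

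For each open equation, wait for a sample of the following form. At each unspecified position $t$, its index lies in the image of class $t$. At the position in $R$, if there is one, its index is $kn+1$. Since $|R|\le n/2$, the waiting time is geometric with mean $O(n)$. The accepted sample supplies uniform entries and, if the guess was right, an $\eta$-noisy copy of the equation's parity.

We can thus generate the predictor's whole input from its law given $\mathcal D$, using $O(n^2)$ samples on average. Removing the mask from its answer gives a bit with correlation at least $\beta/2$ with $s_j$, up to a hard-wired sign. The majority of $O(\log n)$ independent runs is wrong, or needs more than $n^3$ samples, with probability $O(n^{-2})$.

Reuse the same samples for every $j$ and take a union bound. We recover $s$ with probability at least $\frac13$ for large $n$, contradicting Assumption $\mathrm X_k$. ∎

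## B Proofs from Section 5

Notation in this appendix is independent of Appendix A.

A *system* is a simple graph on $n$ vertices with arbitrarily oriented edges, together with independent variables $x_v\in[0,1]$, which need not be identically distributed. Given $x$, the edges $e=(a,b)$ carry independent signs $y_e$ of mean $\beta_e\xi_e$. Here $\xi_e=x_a-x_b$, and $\beta_e\in[0,1]$ is the *strength* of $e$.

Under a product prior, the training edges of the split graph form a system of strength 1, with $x_{i_{\rm out}}=p_i$ and $x_{j_{\rm in}}=1-q_j$.

Write $Y$ for all labels, $C_{uv}=\operatorname{Cov}(x_u,x_v\mid Y)$, and $\chi_u=\sum_vC_{uv}$.

### B.1 Ancillary results

Relative to the prior, the posterior has density proportional to $\prod_e\psi_e$, where $\psi_e=1+\beta_ey_e\xi_e$. Each factor is log-supermodular, because
$$\psi_e(x_a,x_b)\psi_e(x_a',x_b')-\psi_e(x_a,x_b')\psi_e(x_a',x_b)=\beta_e^2(x_a-x_a')(x_b-x_b').$$
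The FKG inequality [9] says that increasing functions are nonnegatively correlated under any log-supermodular density with respect to a product measure. Hence
$$C_{uv}\ge0,\qquad\sum_u\mathbb E\chi_u=\mathbb E\operatorname{Var}\Big(\sum_vx_v\,\Big|\,Y\Big)\le\frac n4.\tag{9}$$
Suppose $f$ and $g$ have Lipschitz constants $L_v$ and $L'_v$ in coordinate $v$. Applying FKG to $\sum_vL_vx_v\pm f$ and $\sum_vL'_vx_v\pm g$ gives Newman's inequality [14]:
$$|\operatorname{Cov}(f,g\mid Y)|\le\sum_{u,v}L_uL'_vC_{uv}.\tag{10}$$

**Lemma 3.** *In any system, observing a further finite-valued variable $W$ lowers $\sum_v\mathbb E\operatorname{Var}(x_v\mid Y)$ by at most $\frac12\sqrt{nH(W\mid Y)}$, with entropy in nats.*

*Proof.* Let $z_t=\sqrt t\,x+\mathcal N(0,I)$ and $m(t)=\sum_v\mathbb E\operatorname{Var}(x_v\mid Y,z_t)$. Define $m_W(t)$ by also conditioning on $W$. We use the Gaussian channel identities [8, 15]
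$$\tfrac{d}{dt}I(x;z_t\mid Y)=\tfrac12m(t),\qquad m'(t)=-\mathbb E\sum_{u,v}\operatorname{Cov}(x_u,x_v\mid Y,z_t)^2.$$
Conditioning on $z_t$ adds only one-variable factors, so (9) still holds. Covariances are at most $\frac14$, and therefore $m'\ge-n/16$.

Let $\Lambda=m(0)-m_W(0)$. Since $m_W$ is nonincreasing, $m(t)-m_W(t)\ge\Lambda-nt/16$. With $t_0=16\Lambda/n$,
$$H(W\mid Y)\ge I(W;z_{t_0}\mid Y)=\tfrac12\int_0^{t_0}(m-m_W)\ge4\Lambda^2/n.\qquad∎$$

Let $Y_{v,r}$ denote the labels of the edges touching the ball $B_r(v)$.

**Lemma 4.** *For all $D$, all $\sigma,\varepsilon>0$ and all $\beta_*\in[\frac12,1)$, there is an $r$ with the following property. Every system with degrees at most $D$, prior variances at least $\sigma^2$, and all strengths equal to $\beta_*$ satisfies*
$$\sum_v\mathbb E\big(\mathbb E[x_v\mid Y]-\mathbb E[x_v\mid Y_{v,r}]\big)^2\le\varepsilon n.$$

*Proof.* Conditional expectation is the best $L^2$ approximation. It therefore suffices to find some function of $Y_{v,r}$ with this accuracy.

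**Step 1: creating leaves.** Fix a large even $\ell$. Suppose some vertex $v$ has no leaf within distance $\ell$, but has a vertex at distance $\ell$. Choose a geodesic of length $\ell$ from $v$. Delete all edges at $v$ except the first edge of the geodesic, and mark the first half of the geodesic. Repeat while possible.

Later choices lie at distance more than $\ell$ from the leaf $v$. So $v$ stays a leaf, and the marked paths survive and are disjoint. At most $2Dn/\ell$ edges are deleted. By Lemma 3, for large $\ell$ it suffices to treat the pruned system.

Components with no leaf now have bounded diameter and are handled exactly, as are components consisting of one edge. In the other components, integrate out the leaves, and call the remaining vertices and edges *inner*. An edge from an inner vertex $a$ to a leaf $z$ becomes a *probe* at $a$, with $\xi_e=\pm(x_a-\mathbb Ex_z)$. Every inner vertex is within distance $\ell$ of a probe.

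From now on all vertices, including those in the sum $\chi_u$, are inner. We let inner strengths vary in $[\beta_0,\beta_*]$, where $\beta_0=\beta_0(D)>0$ is fixed in Step 4. All probes have a common strength $s\in[\beta_*/2,\beta_*]$. Implicit constants in $\lesssim$ and $\asymp$ depend only on $D,\sigma,\beta_*,\ell$. In particular, $\psi_e\asymp1$.

**Step 2: two covariance bounds.** For all values of the labels,
$$C_{ub}\lesssim C_{ua}\quad\text{if $a,b$ are adjacent},\qquad\qquad C_{uv}\lesssim\frac{\chi_v}{\operatorname{dist}(u,v)}\quad\text{if }u\ne v.\tag{11}$$

For the first bound, note that the law of $x_a$ given $Y$ and the other variables has density $\asymp1$ relative to its prior. Its variance is thus $\gtrsim1$, which settles the case $u=a$.

If $u\ne a$, then $C_{ua}=\operatorname{Cov}(x_u,g\mid Y)$, where $g=\mathbb E[x_a\mid Y,x_{-a}]$. For the edge $e$ joining $a$ to any neighbor $b$,
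$$\partial_bg=\operatorname{Cov}(x_a,\partial_b\log\psi_e\mid Y,x_{-a})\gtrsim1,$$
because $\partial_a\partial_b\log\psi_e=\beta_e^2/\psi_e^2\gtrsim1$. So $g-cx_b$ is increasing for some $c\gtrsim1$, and FKG gives $C_{ua}\ge cC_{ub}$.

For the second bound, let $1\le j\le\operatorname{dist}(u,v)$. The mean of $x_u$ given $Y$ and all variables at distance at least $j$ from $u$ depends only on those at distance exactly $j$. Its partial derivatives are $\lesssim1$ in absolute value. By (10), $C_{uv}\lesssim\sum_{a:\operatorname{dist}(u,a)=j}C_{av}$. Now sum over $j$.

**Step 3: probes dominate inner edges.** For an edge or probe $e$, put $\bar\xi=\mathbb E[\xi_e\mid Y_{-e}]$ and $D_e(f)=\operatorname{Cov}(f,\xi_e\mid Y_{-e})$. Conditioning on one binary variable is linear regression, so
$$\mathbb E\operatorname{Cov}(f,g\mid Y)=\mathbb E\operatorname{Cov}(f,g\mid Y_{-e})-\mathbb E\frac{\beta_e^2D_e(f)D_e(g)}{1-\beta_e^2\bar\xi^2}.$$
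Differentiating gives
$$\partial_{\beta_e}\mathbb E\operatorname{Cov}(f,g\mid Y)=-\mathbb E\frac{2\beta_eD_e(f)D_e(g)}{(1-\beta_e^2\bar\xi^2)^2}.\tag{12}$$

By Bayes' rule,
$$D_e(f)=(1+\beta_ey_e\bar\xi)\operatorname{Cov}(f,\phi(\xi_e)\mid Y),\qquad\phi(\xi)=\frac{\xi-\bar\xi}{1+\beta_ey_e\xi},\qquad\phi'\asymp1.$$
For an inner edge at $a$, (10) and (11) give $|D_e(x_u)|\lesssim C_{ua}$. For a probe at $a$, FKG gives $\pm D_e(x_u)\asymp C_{ua}$, with a sign that does not depend on $u$.

Let $\Gamma_{uv}=\mathbb E\sum_aC_{ua}C_{av}$. Every vertex is within distance $\ell$ of a probe, so (11) and (12) yield
$$\sum_{e\text{ inner}}|\partial_{\beta_e}\mathbb EC_{uv}|\lesssim\Gamma_{uv},\qquad-\partial_s\mathbb EC_{uv}\asymp\Gamma_{uv}.\tag{13}$$

Given $\beta$, let $X_o$ be the value of $\mathbb E\chi_o$ when all inner strengths equal $\beta$ and $s=\beta_*/2$. By (9), $\sum_oX_o\le n/4$. There is a constant $\delta\gtrsim1$ such that, with $\beta'=\min(\beta+\delta,\beta_*)$,
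$$\mathbb E\chi_o\le X_o\quad\text{whenever all inner strengths lie in }[\beta,\beta']\text{ and }s\ge\tfrac34\beta_*.\tag{14}$$
Indeed, for small $\delta$, (13) shows that each $\mathbb EC_{ov}$ is nonincreasing along the segment from the first parameter setting to the second. The strengths in (14) may depend on $o$, which is what the next step needs.

**Step 4: induction on the strength.** Let $\mathcal L(\beta)$ be the following statement about inner strength $\beta$ and $s=\beta_*$. For all $r_0$ and $\varepsilon'>0$ there is an $r$ such that
$$\sum_o\mathbb E\big(\mathbb E[f_o\mid Y]-\mathbb E[f_o\mid Y_{o,r}]\big)^2\le\varepsilon'n$$
for every pruned system and all functions $f_o$ of the variables in $B_{r_0}(o)$ that are 1-Lipschitz in each coordinate.

At strength $\beta_0$, changing one neighbor moves the conditional law of $x_a$ by $O(\beta_0)$ in total variation. Choose $\beta_0$ so that these influences sum to at most $\frac12$. By Dobrushin's comparison theorem [7, Theorem 8.20], the values outside $B_r(o)$ then affect the conditional mean of $f_o$ by $O_{D,r_0}(2^{-r})$, whatever the labels. This proves $\mathcal L(\beta_0)$.

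Assume $\mathcal L(\beta)$. Fix $o$ and a large $R\ge r_0$. Let $V(t,s)=\mathbb E\operatorname{Var}(f_o\mid Y)$ when the inner edges within $B=B_R(o)$ have strength $\beta'$ and the other inner edges have strength $t\in[\beta,\beta']$. Implicit constants may now also depend on $r_0$.

By (10) and (11), $|D_e(f_o)|\lesssim C_{oa}$ for any edge or probe $e$ at $a$. From (11)–(14), for $s\ge\frac34\beta_*$,
$$|\partial_sV|\lesssim\mathbb E\sum_aC_{oa}^2\le X_o,$$
$$|\partial_tV|\lesssim\mathbb E\!\!\sum_{\operatorname{dist}(o,a)\ge R}\!\!C_{oa}^2\lesssim\frac1R\,\mathbb E\sum_aC_{oa}\chi_a=\frac1R\sum_v\Gamma_{ov}\lesssim-\frac1R\,\partial_s\mathbb E\chi_o.$$
Integrate the second bound over $t\in[\beta,\beta']$ and $s\in[\beta_*-R^{-1/2},\beta_*]$. By (14), some such $s$ has $V(\beta,s)-V(\beta',s)\lesssim X_o/\sqrt R$. The first bound then gives
$$V(\beta,\beta_*)-V(\beta',\beta_*)\lesssim X_o/\sqrt R.\tag{15}$$

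Let $Y'$ have inner strength $\beta'$, and obtain $Y$, of inner strength $\beta$, by flipping inner labels independently. The left side of (15) equals $\mathbb E(\mathbb E[f_o\mid Y']-\mathbb E[f_o\mid Y,Y'_B])^2$. Its sum over $o$ is $\lesssim n/\sqrt R$, and we fix $R$ to make this small. Next,
$$\mathbb E[f_o\mid Y,Y'_B]=\frac{\mathbb E[f_o\Psi\mid Y]}{\mathbb E[\Psi\mid Y]},\qquad\Psi(x)=\prod_{e\subseteq B}\frac{1+\beta'y'_e\xi_e}{1+\beta y_e\xi_e},$$
where the labels in $\Psi$ are frozen at their observed values.

For fixed $R$ there are boundedly many possible functions $\Psi$ at each $o$. Each is Lipschitz and bounded above and below. Apply $\mathcal L(\beta)$, with sufficiently small error, to all numerators and denominators. This approximates the ratio by a function of $(Y_{o,r},Y'_{o,r})$. Averaging over the flips gives a function of $Y'_{o,r}$ that is at least as close to $\mathbb E[f_o\mid Y']$.

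So $\mathcal L(\beta')$ holds, and at most $\lceil1/\delta\rceil$ steps give $\mathcal L(\beta_*)$.

Taking $f_o=x_o$ handles the inner vertices. For a leaf $z$ attached to $o$ by an edge $e$, use the two Lipschitz functions $x_o\mapsto\mathbb E[x_z\mid x_o,y_e=\pm1]$. ∎

**Lemma 5.** *For every $\varepsilon>0$ there is a $T$ such that every system with $m$ edges of strength 1 has estimators $\widetilde x_v$, each reading at most $T$ labels, with $\sum_v\mathbb E(\widetilde x_v-\mathbb E[x_v\mid Y])^2\le\varepsilon m$.*

*Proof.* The left side is the excess of the total mean squared error over the optimum, and we bound this excess. Isolated vertices contribute nothing, so assume $n\le2m$.

Flip each label with a small probability $\gamma\le\frac14$, which gives strength $\beta_*=1-2\gamma$. By Lemma 3, this raises the optimal error by at most $m\sqrt{H_2(\gamma)}\le\varepsilon m/4$, where $H_2$ is the binary entropy.

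Define the *level* of $v$ as $\max(\deg v,1/\operatorname{Var}x_v)$. If the level exceeds an integer $D$, then $x_v$ can be estimated with mean squared error at most $4/D$ from at most $D$ labels. If the variance is small, use the prior mean. Otherwise, average $\pm y_e/\beta_*+\mathbb Ex_b$ over $D$ edges $e$ to neighbors $b$, and clip to $[0,1]$. Given $x_v$, these terms are independent, with mean $x_v$ and variance at most 4.

Let $J=\lceil16/\varepsilon^2\rceil$, and let $D_1<\dots<D_{J+1}$ grow as specified below. For some $j\le J$, at most $2m/J$ edges touch vertices with level in $(D_j,D_{j+1}]$. Delete these edges. By Lemma 3 this costs at most $m/\sqrt J\le\varepsilon m/4$. The vertices in that range are now isolated, and we estimate them by their prior means.

Call a vertex *light* if its level is at most $D_j$, and *heavy* if its level exceeds $D_{j+1}$. Revealing the heavy variables can only lower the optimal error. Given these variables and the labels of the remaining edges at heavy vertices, the light vertices form a system. Its degrees are at most $D_j$, and its variances are bounded below in terms of $D_j$ and $\gamma$.

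Lemma 4 provides a radius, depending only on $D_j,\gamma,\varepsilon$, at which local posterior means have total excess error at most $\varepsilon m/4$. Each of these means involves boundedly many labels and heavy values. It is a ratio of polynomials in the heavy values, with denominator bounded below. Its Lipschitz constant therefore depends only on $D_j,\gamma,\varepsilon$.

Replace the heavy values by their estimates. If $D_{j+1}$ is large enough in terms of $D_j,\gamma,\varepsilon$, this substitution and the error at the heavy vertices together cost at most $\varepsilon m/4$. The whole sequence $(D_j)$ depends only on $\varepsilon$, and so does the number of labels read. ∎

### B.2 Proof of Theorem 2

Let $d_v$ be the degree of $v$ in the full split graph. For an estimator $\widetilde x_v$, put $\epsilon_v=\widetilde x_v-\mathbb E[x_v\mid Y]$, where $Y$ denotes the training labels. Fix a large even $D_0$.

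If $\alpha d_v>D_0$, then by Chebyshev's inequality $v$ has at least $D_0/2$ training edges with probability at least $1-4/D_0$. The clipped average over $D_0/2$ of them (or the prior mean, if there are fewer) gives $\mathbb E\epsilon_v^2\le\mathbb E(\widetilde x_v-x_v)^2\le6/D_0$.

At all other vertices, use Lemma 5 on the training graph with accuracy $D_0^{-2}$. Since $\mathbb E|E_0|=\alpha|E|$,
$$\sum_vd_v\,\mathbb E\epsilon_v^2\le\frac{12|E|}{D_0}+\frac{D_0}{\alpha}\cdot\frac{\alpha|E|}{D_0^2}=\frac{13|E|}{D_0}.$$

Predict a test edge $(a,b)$ by the sign of $\widetilde x_a-\widetilde x_b$. A disagreement with the Bayes predictor costs $|\mathbb E[x_a-x_b\mid Y]|$ in error probability, and in that case this quantity is at most $|\epsilon_a|+|\epsilon_b|$. By Cauchy–Schwarz,
$$\Delta\le\frac2{|E|}\sum_vd_v\,\mathbb E|\epsilon_v|\le2\sqrt{26/D_0},$$
which is at most $\varepsilon$ for large $D_0$.

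The levels and the index $j$ are found in linear time without reading any label. Each local posterior mean is a ratio of integrals of polynomials of bounded size, and is computed from boundedly many prior moments. The pruning in Lemma 4 is used only in the analysis. ∎
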